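\documentclass[letterpaper,10pt,conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amsfonts,amsthm,framed}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Diff}{\mathrm{Diff}_c}
\newcommand{\Emb}{\mathrm{Emb}_+(\mathbb{R}^n)}
\newcommand{\ii}{\mathrm{i}}

\title{From Global Nonlinear Computations to Feedback at a Single Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local interaction rules can compute any linear map with positive determinant if the weights of the whole network are redesigned for each map. This paper asks what can be computed when the weights are chosen once and only one node is reprogrammed. We show that every strongly connected network of $n\ge2$ scalar nodes admits one schedule of signed, time-varying linear weights, of any prescribed finite order of smoothness, with the following property. By feeding back a $C^\infty$ function of time and of its own state, a single node can make the network compute a map $F:\R^n\to\R^n$ if and only if $F$ is $C^\infty$, injective, and has positive Jacobian determinant. The computation is exact, takes unit time, and is valid for all initial states. No smooth dynamics on the same state space, even a centralized one, computes more. For $n\ge3$, the statement is false for maps and feedback of the same finite smoothness $C^r$, $r\ge1$.
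\end{abstract}

\section{Introduction}
A network of agents performs a computation whenever it carries an initial state $\xi$ to a final state $F(\xi)$. Since each agent hears only from its neighbors, a basic problem is to determine which maps $F$ can arise. Costello and Egerstedt \cite{CE} settled this for linear rules,
\begin{equation}
\dot x=W(t)x,
\label{eq:lin}
\end{equation}
where $W(t)$ has the sparsity pattern of a connected graph. They showed that the computable matrices are exactly those with positive determinant, and they described this as a step towards computing arbitrary global functions.

Two things separate their result from a general-purpose computing network. The map has to be linear, and each new map requires new weights, which must be found centrally and delivered to every agent. To address both, we leave the weights alone and let one agent add a term that depends only on time and on its own state,
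\begin{equation}
\dot x=W(t)x+\sigma(t,x_1)e_1.
\label{eq:sys}
\end{equation}
Two questions follow. {\it Which global, nonlinear maps can one node impose on a linear network? Can the network be fixed before the map is known?} We show that, for a suitable $W$ chosen once, the node can impose every map that any smooth differential equation on $\R^n$ can compute. Thus one smooth function of two variables encodes $n$ smooth functions of $n$ variables.

Several lines of work bear on these questions. Steering a network from one leader is a standard problem \cite{RJME}, but there the input is chosen for a known initial state, whereas $\sigma$ must serve all initial states at once. Agrachev and Caponigro \cite{AC} proved that bracket-generating systems on compact manifolds realize every diffeomorphism isotopic to the identity exactly. Related exact results appear in \cite{AT,Rag,AG}. In these works the feedback reads the entire state. With restricted controls, approximate realization has been established in many settings \cite{LLS,DC,AK,BP26}. The closest architecture to Equation \ref{eq:sys} is that of Duan and Cai \cite{DC}, who show that affine vector fields and one nonlinearity in one coordinate approximate orientation-preserving diffeomorphisms on compact sets. Their affine fields depend on the target. Here the linear part is sparse and independent of the target, and equality holds on all of $\R^n$.

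The result can also be compared with Kolmogorov's superposition theorem \cite{Kol}, in which fixed inner functions and target-dependent outer functions of one variable represent every continuous function on a cube. That representation fails when the inner functions are continuously differentiable \cite{VH}. In Equation \ref{eq:sys}, the fixed part is linear in the state and the target-dependent part is $C^\infty$. The gain comes from replacing a finite superposition by a flow.

The proof borrows four ideas. These are the generation of Fourier modes by Lie brackets \cite{AS}, Moser's iteration with smoothing \cite{Mos}, the displacement argument for commutators \cite{BIP}, and the use of the algebraic structure of diffeomorphism groups in control, as in \cite{BP24}. What is specific to the present problem is a way for one node to reach all Fourier modes through a predetermined sequence of ever weaker exchanges with the rest of the network.

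Section \ref{sec:def} defines the problem. Section \ref{sec:ex} gives the necessary and sufficient condition and constructs the weights and the feedback. Section \ref{sec:loss} shows that derivatives must be lost in passing from the map to the feedback, and Section \ref{sec:examples} contains two examples.

\section{Problem Definition}
\label{sec:def}
Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,n\}$, $n\ge2$, where $(i,j)\in E$ means that node $i$ can read the scalar state $x_j$. Each node can read its own state. Following \cite{CE}, we write $W\in\mathrm{sparse}(G)$ if $W_{ij}=0$ whenever $(i,j)\notin E$, and we let $\mathbb I_{ij}$ be the matrix whose only nonzero entry is a one in position $(i,j)$.

We assume that $G$ is strongly connected, which covers connected undirected graphs. The assumption cannot be weakened, since otherwise some final state is independent of some initial state.

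A {\it schedule} is a continuous map $W:[0,1]\to\mathrm{sparse}(G)$. As in \cite{CE}, the weights may have either sign and need not be symmetric. A differential equation {\it computes} $F:\R^n\to\R^n$ if, for every $\xi\in\R^n$, the solution with $x(0)=\xi$ exists on $[0,1]$ and satisfies $x(1)=F(\xi)$.

\medskip
\noindent{\bf Problem 1 [Single-Node Computation]}

\noindent{\it Given a schedule $W$ and a map $F$, find $\sigma\in C^\infty([0,1]\times\R)$ such that Equation \ref{eq:sys} computes $F$.}
\medskip

Our aim is to find one $W$ for which Problem 1 is solvable for as many maps as possible.

Throughout, smooth means $C^\infty$, $|x|=\max_i|x_i|$, and $\|u\|_r$ is the supremum of the derivatives of $u$ of order at most $r$. The time-one map of a vector field $Z$ is $\exp(Z)$. For vector fields, $[X,Y]=DY\,X-DX\,Y$. For invertible maps, products are compositions and $[f,g]=fgf^{-1}g^{-1}$. For an open set $\Omega\subset\R^n$, $\Diff(\Omega)$ is the group of diffeomorphisms of $\R^n$ that are joined to the identity by a smooth isotopy supported in a compact subset of $\Omega$.

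\section{On the Existence of Solutions}
\label{sec:ex}
Suppose that $\dot x=f(t,x)$ computes $F$, where $f$ and all its $x$-derivatives are continuous. Then $F$ is smooth, and it is injective by uniqueness of solutions. Moreover, $DF(\xi)$ is the state transition matrix of the variational equation, so its determinant is positive. Let $\Emb$ be the set of smooth, injective maps $\R^n\to\R^n$ with everywhere positive Jacobian determinant. Such maps need not be onto. We have shown the following.

\begin{lem}
\label{lem:nec}
Any map computed by such an equation, local or not, lies in $\Emb$.
\end{lem}

The main result is that one node attains this limit.

\begin{framed}
\begin{thm}
\label{thm:main}
Let $G$ be strongly connected, let $k\ge0$ be an integer, and let $\eta>0$. There is a schedule $W$ of class $C^k$, with $\|W\|_k\le\eta$, such that for every map $F$, Problem 1 has a solution if and only if $F\in\Emb$.
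\end{thm}
\end{framed}

Exactness will require infinitely many corrections in finite time. The exchanges between node 1 and the network must therefore become very weak, so that node 1 sees the other states only as a small perturbation of its own. It compensates by using rapidly oscillating feedback. We first use this idea to obtain periodic maps near the identity. We then pass to arbitrary maps on compact sets, to compactly supported maps, and finally to $\Emb$.

Fix the integers
\begin{equation}
\lambda=1+n\big((n+2)(k+1)+1\big),\qquad p=2\lambda.
\label{eq:lambda}
\end{equation}
Unless stated otherwise, constants depend only on $n$ and $k$, as does the meaning of ``$N$ large.''

\subsection{Gates and Carriers}
Put $S_{ij}(c)=I+c\,\mathbb I_{ij}$ for $i\ne j$. A {\it shear} is a matrix $S_{1l}(c)$ or $S_{l1}(c)$ with $l\ge2$. A {\it gate} is a product of at most $n$ shears, possibly empty. It has {\it size at most} $\delta$ if all its coefficients satisfy $|c|\le\delta$.

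\begin{lem}
\label{lem:slot}
Let $A$ be a gate of size at most $\delta\le1$. On any time interval of length $\tau\le1$ there are smooth weights in $\mathrm{sparse}(G)$ that compute $A$ on the first third and $A^{-1}$ on the last third, vanish on the middle third and near the endpoints, and have $C^k$ norm $O(\delta^{1/n}\tau^{-k-1})$.
\end{lem}

\begin{proof}
For distinct $i,j,l$ we have $[S_{ij}(a),S_{jl}(b)]=S_{il}(ab)$. Apply this repeatedly along a simple directed path, of length $d<n$, between the two indices of a shear with coefficient $c$. The shear becomes a product of at most $4^n$ matrices $S_{ij}(\pm|c|^{1/d})$ with $(i,j)\in E$. Each matrix $S_{ij}(a)$ is computed by $W(t)=a\,b(t)\mathbb I_{ij}$, where $b$ is a bump function of integral one. Give each factor an equal share of the available time.
\end{proof}

We call such an interval a {\it slot} for $A$. For an increasing diffeomorphism $\psi$ of $\R$, write
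$$
\hat\psi(x)=(\psi(x_1),x_2,\dots,x_n).
$$
If node 1 runs an isotopy from $\id$ to $\psi$ during the middle third, the slot computes the {\it move} $A^{-1}\hat\psi A$. If node 1 does nothing, the slot computes the identity. A schedule can therefore offer slots that a particular computation does not use.

Let $N$ be a large integer and $M=N^\lambda$. Consider $m\in\mathbb Z^n$ with $|m|\le pN$, an amplitude $a\ge0$, and a phase $\theta$. A {\it mode} with label $(m,i)$ is a vector field $a\cos(m\cdot x+\theta)e_i$. A {\it carrier} is a vector field
\begin{equation}
a\cos(\zeta\cdot x+\theta)\,v,\qquad \zeta=Me_1+m,
\label{eq:carrier}
\end{equation}
where $v=e_1$, or $v=e_1+e_i/M$ for some $i\ge2$. Since $N$ is large, $\sum_l|\zeta_l|\le2M$, and both $\zeta_1$ and $\mu=\zeta\cdot v$ lie in $[M/2,2M]$.

\begin{lem}
\label{lem:carrier}
(a) The time-one map of a carrier is a move $A^{-1}\hat\psi A$, where $\psi$ is the time-one map of $\dot y=a\cos(\mu y+\theta)$. The gate $A$ depends only on $\zeta$ and $v$, and it has size at most $2pN^{1-\lambda}$.

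(b) A mode of amplitude $a$ equals $\sum_{h=1}^4[Z_{2h-1},Z_{2h}]$ for carriers $Z_1,\dots,Z_8$ of amplitude at most $2a+1$, whose gates depend only on $N$ and the label of the mode.
\end{lem}

\begin{proof}
For (a), take
$$
A=\Big(\prod_{l\ge2}S_{1l}(\zeta_l/\mu)\Big)S_{i1}(-1/M),
$$
omitting the last factor if $v=e_1$. Then $Av=e_1$ and $\mu(Ax)_1=\zeta\cdot x$, which proves the claim.

For (b), let $U_v=e^{\ii\zeta\cdot x}v$ and $U'=e^{-\ii Mx_1}e_1$. Then
$$
[U_v,U']=-\ii\,e^{\ii m\cdot x}(Me_1+\zeta_1v).
$$
Consequently, for $i\ge2$,
\begin{align*}
e^{\ii m\cdot x}e_1&=\frac{\ii}{M+\zeta_1}[U_{e_1},U'],\\
e^{\ii m\cdot x}e_i&=\frac{\ii M}{\zeta_1}\big([U_{e_1+e_i/M},U']-[U_{e_1},U']\big).
\end{align*}
Multiply by $ae^{\ii\theta}$, absorb the scalars into the first argument of each bracket, and use $\mathrm{Re}[X,Y]=[\mathrm{Re}X,\mathrm{Re}Y]-[\mathrm{Im}X,\mathrm{Im}Y]$.
\end{proof}

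\subsection{Periodic Maps Near the Identity}
Correcting an error at frequency $N$ with carriers creates new errors at frequency about $N^\lambda$. To offset this, we make each correction accurate to high order.

We use the following consequence of Chow's theorem \cite{Sas}. There is a finite sequence of numbers $c_i\in\R$ and indices $h_i\in\{1,\dots,8\}$, depending only on $p$, such that for all smooth periodic vector fields $Z_1,\dots,Z_8$,
\begin{multline}
\prod_i\exp(c_i\tau Z_{h_i})\\
=\exp\Big(\tau^2\sum_{h=1}^4[Z_{2h-1},Z_{2h}]\Big)+O(\tau^{2p+2})
\label{eq:word}
\end{multline}
as Taylor expansions in $\tau$. Indeed, Chow's theorem shows that the free nilpotent Lie group of step $2p+1$ on eight generators is generated by the corresponding one-parameter subgroups. This gives an identity between exponentials in the free associative algebra, modulo terms of degree $2p+2$. Substituting the differential operators $\tau Z_h$ for the generators gives Equation \ref{eq:word}.

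A trigonometric polynomial has {\it degree at most} $N$ if all its frequencies satisfy $|m|\le N$.

\begin{lem}
\label{lem:stage}
There is a constant $C\ge1$ such that, for every integer $N\ge C$, there is an ordered list $\mathcal L_N$ of at most $CN^n$ carrier gates with the following property. Let $w:\R^n\to\R^n$ be a trigonometric polynomial of degree at most $N$ with $\epsilon=\|w\|_0\le N^{-C}$. Then there are carriers of amplitude at most $N^C\epsilon^{1/2}$, one for each gate in $\mathcal L_N$, whose time-one maps, applied in order, give a map $P$ with
\begin{equation}
\|P\circ(\id+w)-\id\|_0\le(N^C\epsilon)^{p+1}.
\label{eq:stage}
\end{equation}
\end{lem}

\begin{proof}
We begin with an estimate. Let $H(z,x)$ be a composition of at most $N^c$ maps, each of the form $\id+z^jY$ or $\exp(z^jY)$ with $j\ge1$. Suppose that each $Y$ is a trigonometric polynomial whose frequencies have $\ell^1$ norm at most $2M$ and whose Fourier coefficients have total modulus at most $N^c$. On the strip $|\mathrm{Im}\,x|\le1/M$ we then have $|Y|\le e^2N^c$.

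Put $c'=2c+\lambda+1$. For real $x$ and complex $|z|\le N^{-c'}$, the total displacement is less than $1/M$, so the point never leaves the strip. Thus $H(z,x)-x$ is holomorphic in $z$ and bounded by one. By Cauchy's estimate, its $j$th Taylor coefficient is bounded by $N^{c'j}$. By the Schwarz lemma, if it vanishes to order $j$ at $z=0$, then
\begin{equation}
|H(z,x)-x|\le(N^{c'}|z|)^j .
\label{eq:schwarz}
\end{equation}

We may assume $\epsilon>0$. Put $H_0=\id+zw/\epsilon$. For $q=1,\dots,p$, suppose that
$$
H_{q-1}=\id+z^qw_q+O(z^{q+1}),
$$
where $w_q$ is a trigonometric polynomial of degree at most $qN$, bounded by a fixed power of $N$. Write $-w_q$ as a sum of modes $Z$, one for each label $(m,i)$ with $|m|\le qN$. Their amplitudes are at most $\|w_q\|_0$. Using a fixed order of the labels, set
$$
H_q=\Big(\prod_Z\exp(z^qZ)\Big)\circ H_{q-1}.
$$
Then $H_q=\id+O(z^{q+1})$. In every factor, the coefficient of $z^j$, $j\ge1$, is a trigonometric polynomial of degree at most $jN$. Taylor's formula shows that composition preserves this property. Hence $w_{q+1}$ has degree at most $(q+1)N$, and Cauchy's estimate bounds it by a fixed power of $N$. The induction yields $H_p=\id+O(z^{p+1})$, with $O(N^n)$ factors.

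Now put $z=\tau^2$. By Lemma \ref{lem:carrier}(b) and Equation \ref{eq:word}, with $\tau^q$ in place of $\tau$, we can replace each $\exp(\tau^{2q}Z)$ by a bounded number of time-one maps of carriers without changing the expansion through order $2p+1$. The new composition is $\id+O(\tau^{2p+2})$. Equation \ref{eq:schwarz}, in the variable $\tau$ and evaluated at $\tau=\epsilon^{1/2}$, gives Equation \ref{eq:stage} for a suitable $C$.

Every amplitude is at most $\tau$ times a fixed power of $N$. Finally, $w$ has influenced only amplitudes and phases, so the list of gates does not depend on it.
\end{proof}

Let $\mathcal D$ be the group of diffeomorphisms $\id+u$ of $\R^n$ with $u$ smooth and $2\pi\mathbb Z^n$-periodic. It is a topological group in the $C^\infty$ topology. Given a large integer $N_0$, put
$$
N_{j+1}=N_j^{\,p},\qquad M_j=N_j^\lambda=N_{j+1}^{1/2}.
$$

\begin{lem}
\label{lem:iter}
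For every large $N_0$ there is a neighborhood $\mathcal U$ of $\id$ in $\mathcal D$ with the following property. For each $\Phi\in\mathcal U$ there are maps $P_j$, composed of time-one maps of carriers with gate list $\mathcal L_{N_j}$, such that
$$
Q_j=P_{j-1}\cdots P_0\longrightarrow\Phi\quad\text{in }C^\infty.
$$
The amplitudes in $P_j$ are $O(N_j^{-\beta})$ for every $\beta$, with implied constants that may depend on $\beta$, $\Phi$ and $N_0$.
\end{lem}

\begin{proof}
Let $\Pi_N$ be Fourier truncation to $|m|\le N$. For $N\ge3$ and $r>n$,
\begin{align*}
\|\Pi_Nu\|_0&\le N^{2n}\|u\|_0,\\
\|u-\Pi_Nu\|_0&\le c_rN^{n-r}\|u\|_r .
\end{align*}
Set $Q_0=\id$, $u_j=Q_j\Phi^{-1}-\id$ and $\epsilon_j=\|u_j\|_0$. We obtain $P_j$ from Lemma \ref{lem:stage} with $N=N_j$ and $w=\Pi_{N_j}u_j$. With $\alpha=2(C+2n)(p+1)$, we show by induction that
\begin{equation}
\epsilon_j\le N_j^{-\alpha}.
\label{eq:ind}
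\end{equation}

Suppose that this holds up to index $j$. Then Lemma \ref{lem:stage} applies at each index $i\le j$, and the amplitudes in $P_i$ sum to at most
$$
N_i^{C+2n+1-\alpha/2}\le\frac1{2M_iN_i}.
$$
In particular, $P_j$ has Lipschitz constant at most $e$.

For $j\ge1$, the map $Q_j$ is the flow of a piecewise time-invariant field $Z_t$ satisfying
$$
\int\|D^rZ_t\|_0\,dt\le\sum_{i<j}\frac{(2M_i)^{r-1}}{N_i}\le(2M_{j-1})^{r-1}
$$
for every $r\ge1$. In the coordinates $2M_{j-1}x$, all these integrals are at most one. The variational equations and Gronwall's inequality then bound the $r$th derivative of the flow by a constant depending only on $n$ and $r$. Returning to the original coordinates and using the chain rule, we get
$$
\|u_j\|_r\le b_rN_j^{r/2},
$$
where $b_r$ depends only on $n$, $r$ and an upper bound for $\|\Phi^{-1}-\id\|_r$. This also holds for $j=0$.

Since $(N_j^{C+2n}\epsilon_j)^{p+1}=N_j^{\alpha/2}\epsilon_j^{p+1}\le\epsilon_j^{p+1/2}$, it follows that for every $r>n$,
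\begin{equation}
\epsilon_{j+1}\le\epsilon_j^{\,p+1/2}+e\,c_rb_rN_j^{\,n-r/2}.
\label{eq:rec}
\end{equation}
Fix $r$ with $n-r/2\le-p\alpha-1$, and define $\mathcal U$ by
$$
\|\Phi^{-1}-\id\|_r<1,\qquad\|\Phi^{-1}-\id\|_0<N_0^{-\alpha}.
$$
For large $N_0$, each term in Equation \ref{eq:rec} is at most $\frac12N_j^{-p\alpha}=\frac12N_{j+1}^{-\alpha}$. This proves Equation \ref{eq:ind}.

Now fix $\Phi$ and use Equation \ref{eq:rec} with arbitrarily large $r$. If $\epsilon_j=O(N_j^{-\beta})$, it gives the same estimate with $\beta$ replaced by $\beta(1+1/(2p))$. Hence $\epsilon_j$, and with it the amplitudes, decay faster than every power of $N_j$. The $C^r$ norms of all the carriers are therefore summable for every $r$, so $Q_j$ converges in $C^\infty$. Its limit is $\Phi$ because $\epsilon_j\to0$.
\end{proof}

\subsection{Computation on Compact Sets}
For each large $N=N_0$ we define a schedule $W_N$, called a {\it round}. Its $j$th {\it stage} consists of slots for the gates in $\mathcal L_{N_j}$, followed by slots for the gates
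$$
I,\quad S_{1l}(\pm1/M_j),\quad S_{l1}(\pm1/M_j),\qquad 2\le l\le n.
$$
There are at most $N_j^{n+1}$ slots in this stage, and we give each the length $N_j^{-n-2}$. The stages have total length less than $1/4$. Place them consecutively so that they accumulate at $t=1/2$. Put $W_N=0$ on the rest of $[0,1/2]$, and extend by $W_N(1-t)=-W_N(t)$.

By Lemma \ref{lem:slot} and Equation \ref{eq:lambda}, the $C^k$ norm on stage $j$ is
$$
O\big(N_j^{(1-\lambda)/n+(n+2)(k+1)}\big)=O(1/N_j).
$$
Thus $W_N$ is of class $C^k$, vanishes near $0$ and $1$, and satisfies
\begin{equation}
\|W_N\|_k=O(1/N).
\label{eq:small}
\end{equation}
With $\sigma=0$ each slot computes the identity. By continuity, so does each half of the round.

For $R>0$, let $\Gamma=\Gamma(N,R)$ be the set of maps computed by $W_N$ with a smooth $\sigma$ of compact support in $(0,1)\times\{|y|>R\}$. These maps are diffeomorphisms of $\R^n$, and $\id\in\Gamma$. Replacing $\sigma(t,y)$ by $-\sigma(1-t,y)$ shows that $\Gamma$ is closed under inversion. Conjugation by $x\mapsto cx$, $c\ne0$, carries $\Gamma(N,R)$ onto $\Gamma(N,|c|R)$. We write $\Gamma^\nu$ for the products of $\nu$ elements of $\Gamma$, which can be computed in $\nu$ consecutive rounds.

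Let $\Omega=\{x_1>R\}$. Call a map {\it programmable} on a compact set $K$ if, for every $j$, it agrees on $K$ with an element of $\Gamma$ whose feedback is active in only finitely many slots, all in the first half of the round and after stage $j$. If $\Phi$ is programmable on $K$ and $\Phi'$ is programmable on $\Phi(K)$, then $\Phi'\Phi$ is programmable on $K$. The next lemma shows that high gain at node 1 turns weak gates into arbitrary ones.

\begin{lem}
\label{lem:gain}
Let $\Phi$ be a shear or a map $\hat\psi$. If $K$ is compact and $K\cup\Phi(K)\subset\Omega$, then $\Phi$ is programmable on $K$.
\end{lem}

\begin{proof}
If an increasing diffeomorphism maps a compact interval of $(R,\infty)$ into $(R,\infty)$, then it agrees on that interval with one that is compactly supported in $(R,\infty)$. Node 1 can produce the latter by the straight-line isotopy, suitably reparametrized in time. We make this replacement in each move below. A slot for $I$ then handles $\hat\psi$.

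For a shear with coefficient $c$, choose $\delta=\pm1/M_j$ with $\delta c\le0$, and put $\kappa=1-c/\delta\ge1$.

For $S_{1l}(c)$, take $j$ so large that $S_{1l}(\delta)K\subset\Omega$. The move with gate $S_{1l}(\delta)$ and $\psi(y)=y/\kappa+R$ changes only $x_1$, replacing it by
$$
\frac{x_1+\delta x_l}{\kappa}+R-\delta x_l=\frac{x_1+cx_l}{\kappa}+R.
$$
For $S_{l1}(c)$, the move with gate $S_{l1}(\delta)$ and $\psi(y)=\kappa y$ replaces $(x_1,x_l)$ by $(\kappa x_1,x_l+cx_1)$. In both cases the image of $K$ lies in $\Omega$, and we finish by applying $\hat\psi^{-1}$ in a later slot for $I$.
\end{proof}

\begin{lem}
\label{lem:compact}
For every $\Phi\in\Diff(\Omega)$ and every compact $K\subset\Omega$, some element of $\Gamma^3$ agrees with $\Phi$ on $K$.
\end{lem}

\begin{proof}
After rescaling $x$ and $R$, we may assume that $K$ and the support of an isotopy from $\id$ to $\Phi$ lie in $(-\pi,\pi)^n$. Extend the isotopy periodically. Then $\Phi$ is joined to $\id$ in $\mathcal D$, so it is a finite product of elements of $\mathcal U$. By Lemma \ref{lem:iter}, there is a finite product $Q$ of time-one maps of carriers such that $\Phi Q^{-1}\in\mathcal U$. Apply that lemma once more to write $\Phi Q^{-1}$ as an infinite product.

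Let $\mathcal T$ be translation by $Le_1$, where $L$ is a positive multiple of $2\pi$. It commutes with $\mathcal D$, so
$$
\Phi=\mathcal T^{-1}\,(\Phi Q^{-1})\,(Q\mathcal T).
$$
The carriers in the two products have finite total amplitude. Points of $\mathcal T(K)$ therefore stay, along all their flows, within a distance of $Le_1$ that is bounded independently of $L$. Since $N$ is large, every carrier gate and every partial product of its shears is within $1/2$ of $I$ in operator norm. For $L$ sufficiently large, all the intermediate points, including their images under these matrices, lie in one compact subset of $\Omega$.

Lemmas \ref{lem:carrier}(a) and \ref{lem:gain} now show that $Q\mathcal T$ is programmable on $K$. This takes the first round.

In the second round we run the infinite product in the slots for the lists $\mathcal L_{N_j}$. In the middle third of each such slot, use
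$$
\sigma(t,y)=b(t)\chi(y)\,a\cos(\mu y+\theta).
$$
Here $b$ is a rescaled standard bump of integral one, and $\chi$ is one fixed cutoff, compactly supported in $(R,\infty)$ and equal to one at all values that occur. Put $\sigma=0$ at other times. On stage $j$, each derivative of $\sigma$ is bounded by the amplitude times a fixed power of $N_j$, up to a constant. All derivatives thus tend to zero uniformly as $t\to1/2$, and $\sigma$ is smooth. By continuity of the trajectories, this round applies $\Phi Q^{-1}$ to $Q\mathcal T(K)$.

The third round applies $\mathcal T^{-1}$, by Lemma \ref{lem:gain}.
\end{proof}

\subsection{Compactly Supported Maps}
Lemma \ref{lem:compact} gives no control outside $K$. To gain it, we use two known facts. The first rests on Thurston's perfectness theorem \cite{Thu}.

\begin{thm}
\label{thm:known}
(a) {\rm(\cite{Tsu,BIP})} If $\Omega$ is diffeomorphic to $\R^n$, every element of $\Diff(\Omega)$ is a product of two commutators of elements of $\Diff(\Omega)$.

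(b) {\rm(\cite[Lemma 2.1.8]{Ban})} If $\Omega$ is a union of open sets $\Omega_i$, every element of $\Diff(\Omega)$ is a finite product of elements of the groups $\Diff(\Omega_i)$.
\end{thm}

Put
$$
\nu_0=8(4^n+6)+4,\qquad \rho(N,R)=(2R+1)N^\lambda.
$$

\begin{lem}
\label{lem:half}
For $\Omega=\{x_1>R\}$ we have $\Diff(\Omega)\subset\Gamma^{\nu_0-4}$. Moreover, for every $l\in V$ and either sign,
$$
\Diff(\{\pm x_l>\rho(N,R)\})\subset\Gamma^{\nu_0}.
$$
\end{lem}

\begin{proof}
We first compute one nontrivial map with compact support. Let $y_0=R+2n$ and $\delta=N^{-\lambda}$. Choose increasing diffeomorphisms $\psi_1,\dots,\psi_n$, supported in $[y_0-1,y_0+1]$, with
$$
[\dots[[\psi_1,\psi_2],\psi_3],\dots,\psi_n]\ne\id.
$$
This can be done successively, by supporting each new map in a small interval that the preceding commutator moves off itself. Define
$$
B_1=\hat\psi_1,\qquad B_l=[B_{l-1},\,S_{1l}(\delta)^{-1}\hat\psi_lS_{1l}(\delta)].
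$$
All these maps preserve every line parallel to $e_1$. On such a line, the second argument of the commutator is supported where $|x_1+\delta x_l-y_0|\le1$. Maps with disjoint supports commute, so induction shows that $B_l$ is supported where
$$
|x_1-y_0|\le2l-1,\qquad|\delta x_h|\le2h-2\quad(2\le h\le l).
$$
Thus $B=B_n\in\Gamma^{4^n}$ has compact support in $\Omega$. It is nontrivial on the $x_1$-axis.

A conjugate $\Phi B\Phi^{-1}$ depends only on the restriction of $\Phi$ to the support of $B$. By Lemma \ref{lem:compact}, every conjugate of $B^{\pm1}$ by an element of $\Diff(\Omega)$ therefore lies in $\Gamma^{4^n+6}$.

Choose an open ball $U\subset\Omega$ with $B(U)\cap U=\emptyset$. Given $f,g\in\Diff(\Omega)$, there is a $\Phi\in\Diff(\Omega)$ such that $\Phi(U)$ contains both supports: cut off a contraction towards the center of $U$ and invert it. Put $B'=\Phi B\Phi^{-1}$. Then $B'f^{-1}B'^{-1}$ commutes with both $f$ and $g$, so
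$$
[f,g]=[[f,B'],g].
$$
The right side is a product of four conjugates of $B^{\pm1}$ by elements of $\Diff(\Omega)$. Theorem \ref{thm:known}(a) gives the first claim.

For the second claim, the symmetry $x\mapsto-x$ lets us take the plus sign, and the case $l=1$ is already covered. Let $l\ge2$, and let $K\subset\{x_l>\rho(N,R)\}$ be the compact support of an isotopy. One move with gate $I$, and with $\psi$ supported in $(-\infty,-R)$, makes $x_1>-R-1$ on the image of $K$. On this image $x_1+\delta x_l>R$, so one move with gate $S_{1l}(\delta)$ can add $2R+1$ to $x_1$. Hence an element of $\Gamma^2$ carries $K$ into $\Omega$. Conjugating by it reduces the second claim to the first.
\end{proof}

A map supported outside a large cube may require many rounds. The next lemma shows that all but a bounded number of them can have arbitrarily small weights.

\begin{lem}
\label{lem:ext}
Let $\nu_1=2n\nu_0$. For each $\Psi\in\Diff(\{|x|>\rho(N,R)\})$ there is an integer $\nu$ such that, for every large $N'$,
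$$
\Psi\in\Gamma(N,R)^{\nu_1}\,\Gamma(N',R)^{\nu}\,\Gamma(N,R)^{\nu_1}.
$$
\end{lem}

\begin{proof}
Write $\rho=\rho(N,R)$ and $\rho'=\rho(N',R)$. By Theorem \ref{thm:known}(b), $\Psi=\Psi_1\cdots\Psi_q$, where each $\Psi_i$ has an isotopy supported in a compact subset $K_i$ of one of the half-spaces $\{\pm x_l>\rho\}$. This factorization does not depend on $N'$.

Choose an odd increasing diffeomorphism $\phi$ of $\R$, compactly supported in $\{|y|>\rho\}$, such that
$$
x\mapsto(\phi(x_1),\dots,\phi(x_n))
$$
carries each $K_i$ into the corresponding half-space $\{\pm x_l>\rho'\}$. This map is a product of $2n$ flows, each changing one coordinate in one half-space $\{\pm x_l>\rho\}$. They all preserve every sufficiently large cube centered at the origin. Cut off their vector fields outside such a cube containing the $K_i$.

By Lemma \ref{lem:half}, the resulting product $\Theta$ lies in $\Gamma(N,R)^{\nu_1}$, and each $\Theta\Psi_i\Theta^{-1}$ lies in $\Gamma(N',R)^{\nu_0}$. The claim follows with $\nu=q\nu_0$.
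\end{proof}

\subsection{The Fixed Schedule}
We can now assemble the rounds into one schedule.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity is Lemma \ref{lem:nec}. For sufficiency, we construct $W$ before considering $F$.

We first divide time into intervals, each of which will hold a time-rescaled round of some {\it level} $h\ge1$. Divide $[1/2,1]$ into $\nu_0$ intervals of level 1. For $h\ge1$, divide the {\it block} $[2^{-h-1},2^{-h}]$ into the following intervals, in order:
\begin{enumerate}
\item $\nu_1$ intervals of level $h$;
\item for each $h'=h+1,h+2,\dots$, a group of $h'$ intervals of level $h'$, with summable lengths;
\item $\nu_1$ intervals of level $h$.
\end{enumerate}
Each level occurs only finitely often. By Equation \ref{eq:small}, we can choose large integers $N^{(1)}<N^{(2)}<\cdots$ such that the rescaled copies of $W_{N^{(h)}}$ on the intervals of level $h$ have $C^k$ norm at most $2^{-h}\eta$. Their sum converges in $C^k$ to a schedule $W$ with $\|W\|_k\le\eta$. With $\sigma=0$, every round computes the identity. By continuity, so does every block, and so does every interval $[0,2^{-h}]$.

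Let $\rho_h=\rho(N^{(h)},h)$. This sequence is increasing, and $\rho_h\ge h$. Apply Lemma \ref{lem:ext} with $N'=N^{(h')}$, where $h'>\max(h,\nu)$. It shows that block $h$ can compute any element of $\Diff(\{|x|>\rho_h\})$, using a smooth feedback compactly supported in the interior of the block times $\{|y|>h\}$.

The interval $[1/2,1]$ can compute any element of $\Diff(\R^n)$ with smooth, compactly supported feedback. Indeed, if the feedback is not required to vanish near $y=0$, one move $\hat\psi$ carries any given compact set into $\{x_1>1\}$. We conjugate by this move and apply Lemma \ref{lem:half} with $R=1$.

Now let $F\in\Emb$. Choose a smooth path $L_t$ of invertible matrices from $DF(0)^{-1}$ to $I$, which is possible because $\det DF(0)>0$. Put
$$
F_t(x)=tF(0)+L_t\int_0^1DF(\theta tx)\,x\,d\theta.
$$
For $t>0$ the integral is $(F(tx)-F(0))/t$. Thus $F_t$ is a smooth path in $\Emb$ from $\id$ to $F$.

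The map $(t,x)\mapsto(t,F_t(x))$ is a diffeomorphism onto a relatively open subset of $[0,1]\times\R^n$. For a smooth, compactly supported function $\chi$, the formula
$$
X_t(F_t(x))=\chi(x)\,\partial_tF_t(x)
$$
therefore defines a smooth, compactly supported vector field after extension by zero. Its time-one map $F^\chi\in\Diff(\R^n)$ agrees with $F$ wherever $\chi=1$.

Choose $\chi_h$ equal to one on $\{|x|\le\rho_h+1\}$, and set
$$
\Psi_h=(F^{\chi_h})^{-1}F^{\chi_{h+1}}.
$$
Interpolating linearly between $\chi_h$ and $\chi_{h+1}$ gives a compactly supported isotopy from $\id$ to $\Psi_h$ that fixes this cube pointwise. Hence $\Psi_h\in\Diff(\{|x|>\rho_h\})$.

Let block $h$ compute $\Psi_h$, and let $[1/2,1]$ compute $F^{\chi_1}$. The resulting feedback, with $\sigma(0,\cdot)=0$, vanishes whenever $t\le2^{-h}$ and $|y|\le h$. It therefore vanishes near every point of $\{0\}\times\R$, and it is smooth on $[0,1]\times\R$. The flow from time $2^{-h}$ to time $1$ is defined everywhere and equals
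$$
F^{\chi_1}\Psi_1\cdots\Psi_{h-1}=F^{\chi_h}.
$$

Finally, fix $\xi$, and choose $h$ larger than the maximum of $|x(t)|$ along the solution of Equation \ref{eq:lin} from $\xi$. On $[0,2^{-h}]$ this solution does not meet the support of $\sigma$, so it also solves Equation \ref{eq:sys}. It is back at $\xi$ at time $2^{-h}$. Since $|\xi|\le\rho_h$, we conclude that $x(1)=F^{\chi_h}(\xi)=F(\xi)$.
\end{proof}

\section{Smoothness of the Feedback}
\label{sec:loss}
In Theorem \ref{thm:main}, both the map and the feedback are $C^\infty$. For $n\ge3$ there is no version that loses only a fixed number of derivatives. This follows from the entropy comparison that is classical for superpositions \cite{KT}.

\begin{thm}
\label{thm:loss}
Let $W$ be any schedule, and let $q,r\ge1$ be integers with $q<nr/2$. There is a compactly supported $C^q$ diffeomorphism, with positive Jacobian determinant, that Equation \ref{eq:sys} does not compute for any $\sigma\in C^r([0,1]\times\R)$.
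\end{thm}

\begin{proof}
Let $K=[0,1]^n$. In the Banach space of $C^q$ maps $\R^n\to\R^n$ supported in $K$, take a closed ball $\mathcal B$ about zero so small that $\|Du\|_0\le1/2$ on $\mathcal B$. Each $\id+u$ is then a diffeomorphism with positive Jacobian determinant. Suppose that all of them are computed with $C^r$ feedback.

For an integer $a$, let $\mathcal B_a$ consist of those $u$ for which some such feedback has $C^r$ norm at most $a$ on $[0,1]\times[-a,a]$ and keeps $|x_1|\le a$ on all trajectories from $K$. These sets cover $\mathcal B$. By Baire's theorem, the closure of one of them contains a $C^q$ ball.

For a ball of $C^s$ functions on a $d$-dimensional box, the logarithm of the $\epsilon$-covering number in the uniform norm has order $\epsilon^{-d/s}$ \cite{KT}. The lower bound uses disjoint bumps, so it also holds for functions supported in the box. By Gronwall's inequality, on $\mathcal B_a$ the map $u$ depends on the restricted feedback in a Lipschitz manner for the uniform norms. Hence $\epsilon^{-n/q}=O(\epsilon^{-2/r})$ as $\epsilon\to0$, which contradicts $q<nr/2$.
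\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Evaluating an Arbitrary Function}
Injectivity is no obstacle if one node is reserved for the answer. For any smooth $f:\R^{n-1}\to\R$, the map
$$
F(\xi)=(\xi_1+f(\xi_2,\dots,\xi_n),\,\xi_2,\dots,\xi_n)
$$
belongs to $\Emb$. This gives a smooth, continuous-time counterpart of Kolmogorov's representation.

\begin{cor}
Let $W$ be the schedule of Theorem \ref{thm:main}. For every smooth $f$ there is a smooth $\sigma$ such that node 1, started at zero, ends at $f(\xi_2,\dots,\xi_n)$, while every other node returns to its initial value.
\end{cor}

In the same way, reserving $d$ nodes allows any smooth map $\R^{n-d}\to\R^d$ to be evaluated. Node 1 is still the only one whose rule depends on the map.

\subsection{Swapping Values from Any Node}
Every matrix with positive determinant defines an element of $\Emb$. All the linear computations of \cite{CE}, including the exchange of two pairs of node values, can thus be carried out with the same weights. The node that orders the exchange need not be one of the four.

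Nor does that node have to be designated in advance. The schedule constructed above computes the identity when $\sigma=0$, and it vanishes to order $k$ at both ends. The feedback vanishes near every point with $t=0$ or $t=1$. We can therefore concatenate $n$ such schedules, one for each node, and rescale time.

\begin{cor}
For every strongly connected $G$ and finite $k$, there is one $C^k$ schedule under which any node $i$, acting alone through a smooth term $\sigma(t,x_i)e_i$, can make the network compute any $F\in\Emb$.
\end{cor}

\section{Conclusions}
The positive-determinant condition for linear computations extends to smooth nonlinear maps once injectivity is added. Attaining it does not require a nonlinear network or weights that depend on the map. On any strongly connected graph, one fixed linear schedule and smooth feedback at one node suffice.

The result concerns existence. The schedule is specially constructed, the feedback may have very large gain, and no robustness to noise is claimed. The schedule can have any prescribed finite order of smoothness. We have not determined whether a single $C^\infty$ schedule can serve all maps.

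\end{document}
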